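# Inexact inverse iteration at defective eigenvalues: exact rate, sharp inner tolerance and recovery of quadratic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton form of inexact inverse iteration for a regular pencil $A-\lambda M$, at a finite eigenvalue whose largest Jordan block has size $m$. The results are local, and assume exact arithmetic and generic starting and normalisation vectors. For $m\ge2$ we prove linear convergence when the inner residuals stay below a small multiple of the $(m-1)$th power of the eigenvalue error. No smaller power is sufficient. If the multiple tends to zero, the ratio of successive errors tends to the root in $(0,1)$ of $q^{m-1}+q=1$. For a single Jordan block, a tolerance proportional to the eigenvalue residual guarantees convergence for $m=2$, does so for $m=3$ only with a small constant, and does not for $m\ge4$. We then modify the right-hand side and the shift update. The new method uses one inexact solve per step and finds $m$ itself. For small enough parameters, and for every Jordan structure, it converges linearly with a fixed tolerance and quadratically with a tolerance proportional to the eigenvalue residual.

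*AMS subject classification:* 65F15, 65F10, 65H17.

*Key words:* Inverse iteration, defective eigenvalue, inexact solves, divided differences.

## 1 Introduction.

Inverse iteration for $Ax=\lambda Mx$ solves a shifted linear system at every step. For large matrices these solves are inexact, and one needs to know how their accuracy affects the outer iteration.

Freitag and Spence [5, Theorem 3.1] answered this for an algebraically simple eigenvalue by viewing the iteration as a modified Newton method. A small fixed tolerance gives linear convergence, and a tolerance proportional to the eigenvalue residual gives quadratic convergence. A more general theory for pencils is in [6]. The proof in [5] needs a nonsingular Jacobian, which is lost at a multiple eigenvalue.

The closest work on multiple eigenvalues is that of Szyld and Xue. They show in [13] that the classical Newton-like methods converge quadratically at semisimple eigenvalues, but in general only linearly at defective ones. Their accelerated methods [14] regain quadratic convergence with two linear systems per step, which is order $\sqrt2$ per system. Jarlebring [9] gives convergence factors at simple and double eigenvalues. Zeng [15] computes defective eigenvalues by a Gauss–Newton method for an enlarged system, given the geometric multiplicity and the smallest block size. For Newton's method at singular roots in general, see [4, 8].

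In this paper we remove the simplicity hypothesis from [5, Theorem 3.1] in two ways. Both results are local and need generic vectors.

* **The algorithm of [5], unchanged.** Theorem 3.1 gives its limiting rate and the sharp tolerance exponent at a defective eigenvalue with any number of Jordan blocks. To our knowledge neither was known for general $m$. Corollary 3.2 shows that the tolerance rules of [5] can lead to breakdown.
* **A modified algorithm.** Theorem 4.1 recovers both rates of [5], under the same tolerance rules, for every Jordan structure and also for holomorphic eigenvalue problems. The order per linear system is $2$, compared with $\sqrt2$ in [14]. The tolerance exponent does not depend on $m$.

The modified algorithm draws on earlier ideas. Larkin [10] locates poles by divided differences. Eigenvalues are computed as poles of a scalarised resolvent in [2, 11], and [11] reads block sizes from the growth of the resolvent. Changing the right-hand side of inverse iteration is proposed, for another purpose, in [12] and studied in [5]. Our additions are to extrapolate the earlier inner residuals into the next right-hand side, and to offset the shift so that the correct root can be identified.

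Section 2 reduces inverse iteration to a rational map and analyses that map. Section 3 treats the unchanged algorithm and Section 4 the modified one. Section 5 summarises, and the Appendix contains two auxiliary lemmas.

Norms are Euclidean. The letter $C$ and the $O$ symbol stand for constants independent of the step number and of the parameters that are required to be small.

## 2 Inverse Iteration at a Defective Eigenvalue.

Let $T(z)=A-zM$ with $\det T\not\equiv0$. Let $\lambda_*$ be a finite eigenvalue whose largest Jordan block has size $m$, and put $\mathcal E=\ker T(\lambda_*)$. By the Weierstrass form [7] there are nonsingular matrices $U$, with block rows $U_1,U_2$, and $V=[V_1,V_2]$ such that

$$
UT(z)V=\operatorname{diag}\big((\lambda_*-z)I-N,\ T_2(z)\big),\qquad N^m=0\ne N^{m-1},
$$

where $T_2(z)=A_2-zM_2$ is nonsingular at $\lambda_*$. Hence

$$
T(z)^{-1}=V_1\sum_{j=0}^{m-1}\frac{N^j}{(\lambda_*-z)^{j+1}}\,U_1+V_2T_2(z)^{-1}U_2. \tag{2.1}
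$$

The function

$$
G(z)=(\lambda_*-z)^mT(z)^{-1} \tag{2.2}
$$

is holomorphic near $\lambda_*$. Its value $G_*=G(\lambda_*)=V_1N^{m-1}U_1$ is nonzero and has range in $\mathcal E$.

Write $x=V_1\xi+V_2\zeta$. Then $U_1Mx=\xi$ and $U_2Mx=M_2\zeta$, and $\operatorname{dist}(x,\mathcal E)$ is comparable to $\|N\xi\|+\|\zeta\|$.

Iterates are normalised by $c^Hx=1$, and we assume $c^HG_*\neq0$. For a single Jordan block this says that $c$ is not orthogonal to the eigenvector, as in [5]. Put

$$
\ell=c^HV_1,\qquad h(x)=c^HG_*Mx=\ell N^{m-1}\xi .
$$

Then $h$ is a nonzero linear functional. In Sections 2 and 3 we take $m\geq2$, so $h$ vanishes on $\mathcal E$.

One step of inverse iteration, with an error $s$ in the right-hand side, is

$$
T(\lambda)y=Mx+s,\qquad \Delta=\frac1{c^Hy},\qquad \lambda^+=\lambda+\Delta,\qquad x^+=\Delta\,y. \tag{2.3}
$$

Let $\delta=\lambda_*-\lambda$ be small and nonzero. Define

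$$
\eta=\frac{\|s\|}{|\delta|^{m-1}},\qquad q=\frac{\delta^+}{\delta}=1-\frac\Delta\delta,
$$

and introduce the scaled variables

$$
v_k=\delta^{k+1-m}N^{m-1-k}\xi,\qquad a_k=\ell v_k\qquad(0\le k\le m-1).
$$

Substituting (2.1) into (2.3) gives

$$
\delta\,c^Hy=a_0+\dots+a_{m-1}+O(\eta+|\delta|\,\|\zeta\|), \tag{2.4}
$$

and, if $c^Hy\ne0$ and $q\ne0$,

$$
v_k^+=(1-q)\,q^{k+1-m}\big(v_0+\dots+v_k+O(\eta)\big), \tag{2.5}
$$

$$
\|\zeta^+\|\le C|\Delta|\,(\|\zeta\|+\|s\|). \tag{2.6}
$$

The normalisation gives $a_{m-1}=1+O(\|\zeta\|)$.

If $s=0$ and $\zeta=0$, these relations close on $a=(a_0,\dots,a_{m-2})$, whatever the number of blocks. With $S_k=a_0+\dots+a_k$ they become $a^+=\Psi(a)$, where

$$
q(a)=\frac{S_{m-2}}{1+S_{m-2}},\qquad \Psi_k(a)=\big(1-q(a)\big)\,q(a)^{k+1-m}S_k. \tag{2.7}
$$

Let $q_*$ be the unique root in $(0,1)$ of

$$
q^{m-1}+q=1, \tag{2.8}
$$

and let $\mathbf 1=(1,\dots,1)$.

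**Lemma 2.1.** *The map $\Psi$ has a positive fixed point $a^*$ with $a^*_{m-2}=1$ and $q(a^*)=q_*$. The spectral radius of $\Psi'(a^*)$ is less than one. The orbit $\Psi^j(\mathbf 1)$ is positive and converges to $a^*$.*

*Proof.* The map preserves positivity and $\Psi_{m-2}\equiv1$. This settles $m=2$, so let $m\ge3$.

Put $a_{m-1}=1$ and $S_{m-1}=S_{m-2}+1$. On $\Sigma=\{a>0:a_{m-2}=1\}$ use the coordinates $\theta_k=a_k/a_{k-1}$ for $1\le k\le m-1$, so that $\theta_{m-1}=1$. Let $F_k=S_k/S_{k-1}$. Then $q(a)=1/F_{m-1}$, and the coordinates of $\Psi(a)$ are $F_k/F_{m-1}$. With $\mu=\theta_{m-1}$ we have

$$
F_1=\mu+\theta_1,\qquad F_k=\mu+\theta_k\Big(1-\frac{\mu}{F_{k-1}}\Big)\quad(k\ge2). \tag{2.9}
$$

We use (2.9) to extend $F$, homogeneously of degree one, to the cone $\theta_1\ge\dots\ge\theta_{m-1}>0$. The identities

$$
F_k-\theta_k=\mu\Big(1-\frac{\theta_k}{F_{k-1}}\Big),\qquad
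F_{k-1}-F_k=(F_{k-1}-\mu)\Big(1-\frac{\theta_k}{F_{k-1}}\Big)
$$

show by induction that $F_{k-1}>F_k>\theta_k\ge\mu$. Thus $F$ preserves the cone. Moreover, the right-hand sides of (2.9) have positive partial derivatives with respect to each of their arguments $\mu$, $\theta_k$ and $F_{k-1}$. By the chain rule, $\partial F_k/\partial\theta_l\ge0$ and $\partial F_k/\partial\theta_{m-1}>0$ for all $k,l$.

Now pass to $\phi=\log\theta$. By homogeneity, the Jacobian of $\phi\mapsto\log F(e^\phi)$ has row sums one. It is therefore stochastic, with a positive last column. As is classical, a stochastic matrix with a column bounded below by $\varkappa>0$ contracts the seminorm $\operatorname{osc}\phi=\max_k\phi_k-\min_k\phi_k$ by the factor $1-\varkappa$. This seminorm is a norm on $\{\phi_{m-1}=0\}$, and it is unaffected by the division of $F$ by $F_{m-1}$.

The point $\theta_k^*=q_*/(1-q_*^k)$ lies in the cone, and $\theta^*_{m-1}=1$ by (2.8). Induction in (2.9) gives $F_k(\theta^*)=1/(1-q_*^k)=\theta_k^*/q_*$. So $\theta^*$ defines a fixed point $a^*$ with $q(a^*)=q_*$.

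With $\phi^*=\log\theta^*$, consider the compact convex set

$$
\{\phi:\ \phi_1\ge\dots\ge\phi_{m-1}=0,\ \operatorname{osc}(\phi-\phi^*)\le\operatorname{osc}\phi^*\}.
$$

One $\varkappa>0$ serves for all its points, so $\Psi$ acts on it as a contraction into itself. It contains $\phi=0$, which represents $\mathbf 1$. This proves convergence of the orbit.

The same bound shows that $\Psi'(a^*)$ has spectral radius below one on the tangent space of $\Sigma$. The range of $\Psi'(a^*)$ lies in that space, so its remaining eigenvalue is zero. □

## 3 Inexact Inverse Iteration & the Critical Tolerance.

The following is Algorithm 3.1 of [5]. The standard method has $Z(\lambda)=M$.

**Algorithm 3.1 (Inexact inverse iteration).** Given $\lambda^{(0)}$ and $x^{(0)}$ with $c^Hx^{(0)}=1$. For $i=0,1,2,\dots$

1. Find $y^{(i)}$ with $\|T(\lambda^{(i)})y^{(i)}-Z(\lambda^{(i)})x^{(i)}\|\le\tau^{(i)}\|Z(\lambda^{(i)})x^{(i)}\|$.
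2. Put $\Delta_i=1/c^Hy^{(i)}$, $\lambda^{(i+1)}=\lambda^{(i)}+\Delta_i$ and $x^{(i+1)}=\Delta_iy^{(i)}$.
3. Compute $r^{(i+1)}=T(\lambda^{(i+1)})x^{(i+1)}$.

We say that the algorithm *breaks down* if $c^Hy^{(i)}=0$. The inner residual and the effect of $Z$ are combined in

$$
s^{(i)}=T(\lambda^{(i)})y^{(i)}-Mx^{(i)} .
$$

As in Section 2 we write $\delta_i=\lambda_*-\lambda^{(i)}$, $q_i=\delta_{i+1}/\delta_i$ and $\eta_i=\|s^{(i)}\|/|\delta_i|^{m-1}$.

**Theorem 3.1 (Convergence at a defective eigenvalue).** *Let $m\ge2$, $c^HG_*\ne0$ and $K\ge1$. There are $\varepsilon,\eta_*,C>0$ and $\beta\in(0,1)$, depending only on $A,M,\lambda_*,c,K$, with the following property. Suppose that*

$$
\begin{gathered}
0<|\delta_0|\le\varepsilon,\qquad \|x^{(0)}\|\le K,\qquad \|s^{(0)}\|\le\varepsilon|h(x^{(0)})|,\\
\operatorname{dist}(x^{(0)},\mathcal E)+|\delta_0|^{m-2}\le K|h(x^{(0)})|,
\end{gathered} \tag{3.1}
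$$

*and that $\eta_i\le\eta_*$ for $i\ge1$. Then the following hold.*

*a) Algorithm 3.1 does not break down. For $i\ge1$ we have $|\delta_{i+1}|\le\beta|\delta_i|$ and*

$$
|q_i-q_*|\le C\Big(\beta^i+\sum_{j=1}^i\beta^{i-j}\eta_j\Big). \tag{3.2}
$$

*In particular, $q_i\to q_*$ if $\eta_i\to0$.*

*b) If $\sum\eta_i<\infty$, then $\delta_i/q_*^i$ and $\operatorname{dist}(x^{(i)},\mathcal E)/q_*^i$ are, for large $i$, bounded and bounded away from zero. The vectors $x^{(i)}$ converge to an eigenvector.*

*c) The hypotheses on $\eta_i$ in a) and b) follow from the computable rule $\|s^{(i)}\|\le C_2|\Delta_{i-1}|^p$, $i\geq1$, if $p>m-1$ and $\varepsilon$ is small enough in terms of $C_2$ and $p$. For $p=m-1$ and small $C_2$, the rule gives $\eta_i\le\eta_*$.*

*d) The exponent $m-1$ is sharp. At every step $i\ge1$ there is a vector $s$ with $\|s\|\le C|\delta_i|^{m-1}$ whose use in place of $s^{(i)}$ causes breakdown. Another such vector makes $\lambda^{(i+1)}$ equal to any prescribed $\mu$ with $|\mu-\lambda^{(i)}|\ge|\delta_i|$.*

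*Proof.* We first show that the initial step brings $a$ close to $\mathbf 1$. At $i=0$ we have $a_0=h(x^{(0)})\delta_0^{1-m}$. Condition (3.1) gives

$$
1\le K|\delta_0a_0|,\qquad \|N\xi\|\le C|h(x^{(0)})|,\qquad \eta_0\le\varepsilon|a_0|.
$$

Hence $|a_k|\le C|\delta_0a_0|$ for $1\le k\le m-2$. The same bound holds for $a_{m-1}$ and for $\|\zeta\|$, because both are $O(1)$. By (2.4), $\delta_0/\Delta_0=a_0(1+O(\varepsilon))$. Together with (2.5) and (2.6) this yields

$$
|\Delta_0|\le C|\delta_0|^2,\quad q_0=1+O(\varepsilon),\quad a^{(1)}=\mathbf 1+O(\varepsilon),\quad \|\zeta^{(1)}\|\le C|\delta_1|^2. \tag{3.3}
$$

*Part a).* By Lemma 2.1, the orbit of $\mathbf 1$ and its limit form a compact set of positive vectors. Choose a bounded open neighbourhood $\Omega$ of this set and $\beta_0>0$ such that, on $\overline\Omega$, $\Psi$ is holomorphic and $2\beta_0\le|q(a)|\le1-2\beta_0$.

Suppose that at some step $i\ge1$

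$$
a^{(i)}\in\Omega,\qquad 0<|\delta_i|\le2\varepsilon,\qquad \|\zeta^{(i)}\|\le C_0|\delta_i|\le1. \tag{3.4}
$$

Then $a^{(i)}_{m-1}=1+O(|\delta_i|)$, and (2.4) gives $\delta_ic^Hy^{(i)}=1+S_{m-2}+O(\eta_i+|\delta_i|)$. Since $|1+S_{m-2}|=|1-q(a^{(i)})|^{-1}\ge\frac12$, there is no breakdown when $\varepsilon$ and $\eta_*$ are small. Using (2.5) as well, we obtain

$$
q_i=q(a^{(i)})+O(\eta_i+|\delta_i|),\qquad a^{(i+1)}=\Psi(a^{(i)})+O(\eta_i+|\delta_i|). \tag{3.5}
$$

In particular $\beta_0\le|q_i|\le1-\beta_0$, and so $|\Delta_i|\le2|\delta_{i+1}|/\beta_0$.

As $\|\zeta^{(i)}\|\le1$ and $\|s^{(i)}\|\le1$, (2.6) bounds $\|\zeta^{(i+1)}\|$ by a multiple of $|\delta_{i+1}|$ that does not depend on $C_0$. We take $C_0$ larger than this multiple and than the constant in (3.3), and then decrease $\varepsilon$ and $\eta_*$. Lemma A.1, applied to (3.3) and (3.5), gives $a^{(i+1)}\in\Omega$. Thus (3.4) holds for all $i\ge1$. The same lemma gives, for some $\beta_1<1$,

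$$
\|a^{(i)}-a^*\|\le C\Big(\beta_1^i+\sum_{j=1}^{i-1}\beta_1^{i-j}(\eta_j+|\delta_j|)\Big).
$$

The function $q$ is Lipschitz on $\overline\Omega$, and $|\delta_j|\le(1-\beta_0)^{j-1}$. So (3.2) follows from (3.5), for any $\beta$ strictly between $\max\{\beta_1,1-\beta_0\}$ and $1$.

*Part b).* By (3.2), $\sum|q_i-q_*|<\infty$. Hence $\delta_i/q_*^i$ has a nonzero limit. By (2.8), the multiplier $(1-q_i)q_i^{k+1-m}$ in (2.5) tends to $q_*^k$, with summable deviations.

For $k=0$ the limiting multiplier is $1$ and the errors $O(\eta_i)$ are summable, so $v_0^{(i)}$ converges. For $k\ge1$ the limiting multiplier is less than $1$, so convergence of $v_0^{(i)},\dots,v_{k-1}^{(i)}$ implies that of $v_k^{(i)}$.

Now $\xi=v_{m-1}$, $N\xi=\delta v_{m-2}$ and $\ell v^{(i)}_{m-2}\to1$, while $\|\zeta^{(i)}\|\le C_0|\delta_i|$. Therefore $x^{(i)}$ converges, and its distance to $\mathcal E$ is comparable to $|\delta_i|$. The limit satisfies $c^Hx=1$, so it is an eigenvector.

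*Part c).* The bound $|\Delta_{i-1}|\le C|\delta_i|$ uses only the solves before step $i$. By induction, the rule therefore gives $\eta_i\le C_2C^p|\delta_i|^{p-m+1}$. Both claims follow, since $|\delta_i|\le2\varepsilon\beta^{i-1}$.

*Part d).* Adding a vector $e$ to $s^{(i)}$ changes $c^Hy^{(i)}$ by $\delta_i^{-m}c^HG(\lambda^{(i)})e$, and $\|c^HG(\lambda^{(i)})\|\ge\frac12\|c^HG_*\|$ for small $\varepsilon$. Also $|c^Hy^{(i)}|\le C/|\delta_i|$. Hence $c^Hy^{(i)}$ can be given any value of modulus at most $1/|\delta_i|$ with $\|e\|\le C|\delta_i|^{m-1}$. Take the value $0$ or $1/(\mu-\lambda^{(i)})$. □

The starting vector need not be close to an eigenvector. Any fixed $x^{(0)}$ with $h(x^{(0)})\ne0$ satisfies (3.1) for some $K$, once the shift and the first solve are accurate enough.

For $m\ge3$ the theorem also covers almost the whole of a small ball about a normalised eigenpair. In a ball of radius $R\le\varepsilon$ within $\{c^Hx=1\}\times\mathbb C$, the last condition in (3.1) holds whenever $|h(x^{(0)})|\ge2R/K$. This excludes a fraction $O(K^{-2})$ of the ball. As $K$ is arbitrary, the admissible starting pairs have density one at the eigenpair.

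For $m=2,3,4,5$ the rate $q_*$ is $0.5$, $0.618$, $0.682$, $0.724$, to three places. For $m\ge3$ it is smaller than $1-1/m$, the rate of Newton's method at a scalar root of multiplicity $m$, because $(1-1/m)^{m-1}>1/e>1/m$.

### 3.1 Tolerances based on the eigenvalue residual

The rules in [5] are the cases $p=0$ and $p=1$ of

$$
\tau^{(i)}=C_2\|r^{(i)}\|^p\qquad(i\ge1),\qquad C_2>0. \tag{3.6}
$$

**Corollary 3.2.** *Let $m\ge2$, $c^HG_*\ne0$ and $Z=M$. Use the rule (3.6), and let (3.1) hold with $\varepsilon$ small enough in terms of $K$, $C_2$ and $p$.*

*a) Suppose $\dim\mathcal E=1$ and $p>(m-1)/2$. Then the conclusions of Theorem 3.1 a), b) hold for all solves that meet the tolerance.*

*b) Suppose $\dim\mathcal E=1$, $p=(m-1)/2$ and $C_2$ is small enough. Then the conclusions of Theorem 3.1 a) hold, and $x^{(i)}$ converges to the eigenvector.*

*c) Suppose $0\le p<(m-1)/2$, or $p=(m-1)/2$ and $C_2$ is large enough. Then, for any Jordan structure and from every such start, some sequence of solves that meet the tolerance leads to breakdown.*

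*Proof.* From (2.3),

$$
r^{(i+1)}=\Delta_i\big(M(x^{(i)}-x^{(i+1)})+s^{(i)}\big). \tag{3.7}
$$

Let $\dim\mathcal E=1$, and let $x_*$ be the eigenvector with $c^Hx_*=1$. The rows $\ell,\ell N,\dots,\ell N^{m-1}$ form a basis, and $\ell N^j\xi=\delta^ja_{m-1-j}$. So (3.4) gives $\|x^{(i)}-x_*\|\le C|\delta_i|$ for $i\ge1$.

With (3.7), and with (3.3) for the first step, we get $\|r^{(i)}\|\le C|\delta_i|^2$. This bound uses only $\eta_j\le\eta_*$ for $1\le j<i$. By induction,

$$
\eta_i\le C_2C^{p+1}|\delta_i|^{2p-m+1},
$$

which proves a) and b).

For c), solve exactly at the steps $i\ge1$. Applying $\ell NU_1$ to (3.7) gives

$$
\ell NU_1r^{(i+1)}=\Delta_i\big(\delta_ia^{(i)}_{m-2}-\delta_{i+1}a^{(i+1)}_{m-2}\big)=\Delta_i^2(1+o(1)).
$$

Hence $\|r^{(i)}\|\ge|\delta_i|^2/C$ for large $i$. Also $\|Mx^{(i)}\|\ge1/C$, since $\ell U_1Mx^{(i)}\to1$. Under the hypothesis of c), the tolerance therefore eventually admits the vector $s$ of Theorem 3.1 d). □

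Part c) concerns what the stopping criterion guarantees. A particular inner solver may return more favourable residuals.

### 3.2 Example

**Example 3.1.** Let $A$ be the $3\times3$ upper Jordan block with eigenvalue $0$, and let $M=I$ and $c=e_1$. An exact step preserves the form $x=(1,\lambda,a\lambda^2)^T$, with

$$
\frac{\lambda^+}{\lambda}=\frac{1+a}{2+a},\qquad a^+=\frac{a(2+a)}{(1+a)^2}.
$$

From $a=1$ the error ratios are $2/3,\ 7/11,\ 82/131,\dots$. Both they and $a$ tend to $(\sqrt5-1)/2$.

The eigenvalue residual is $r=(0,(a-1)\lambda^2,-a\lambda^3)^T$. The inner residual $s=-(2+a)\lambda^2e_3$ gives $c^Hy=0$. Since $\|s\|/\|r\|\to6.85\ldots$, the rule $\tau^{(i)}=7\|r^{(i)}\|$ permits breakdown.

## 4 Modified Right-Hand Sides and Quadratic Convergence.

In this section $m\ge1$, and $T$ may be any square matrix function that is holomorphic near $\lambda_*$, with $\det T\not\equiv0$. The integer $m$ is the order of the pole of $T^{-1}$ at $\lambda_*$. We keep the definition (2.2). The range of $G_*$ still lies in $\mathcal E$, because $T(z)G(z)=(\lambda_*-z)^mI$.

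An inexact solution $y^{(j)}$ at a shift $\sigma_j$ is exact for the known right-hand side $b^{(j)}=T(\sigma_j)y^{(j)}$. Let $B_i$ be the polynomial of degree at most $i$ with $B_i(\sigma_j)=b^{(j)}$ for $j\le i$. Then $y^{(0)},\dots,y^{(i)}$ are exact samples of $T(z)^{-1}B_i(z)$. We locate the pole of this function from the divided differences

$$
Y_{i,k}(t)=\sum_{j=0}^i\frac{(t-\sigma_j)^k\,y^{(j)}}{\prod_{l\le i,\ l\ne j}(\sigma_j-\sigma_l)} . \tag{4.1}
$$

The method has parameters $\gamma\in[0,1]$, $\vartheta\in(0,1)$ and $\rho>0$. Put $\rho_0=\rho/\vartheta$, $\vartheta_0=\vartheta$ and

$$
\rho_1=\rho,\qquad \vartheta_i=\vartheta\,(\rho_i/\rho)^\gamma,\qquad \rho_{i+1}=\vartheta_i\rho_i\qquad(i\ge1). \tag{4.2}
$$

Then $\vartheta_i=\vartheta^{(1+\gamma)^{i-1}}$ and $\rho_i\le\rho_0\vartheta_i$ for $i\ge1$.

**Algorithm 4.1 (Inverse iteration with extrapolated right-hand side).** Given $\lambda^{(0)}=\lambda^{(1)}$ and a unit vector $b$. For $i=0,1,2,\dots$

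1. Put $\sigma_i=\lambda^{(i)}+\rho_i$.
2. Put $f^{(i)}=b$ if $i=0$ or $\gamma=0$, and $f^{(i)}=B_{i-1}(\sigma_i)$ otherwise.
3. Find $y^{(i)}$ with $\|T(\sigma_i)y^{(i)}-f^{(i)}\|\le\tau^{(i)}$, and store $y^{(i)}$ and $b^{(i)}$.
4. If $i=1$, take for $m$ the integer nearest to $\log|c^Hy^{(1)}/c^Hy^{(0)}|\,/\log(1/\vartheta)$.
5. If $i\ge1$, let $\lambda^{(i+1)}$ be the zero of $c^HY_{i,m}$ nearest to $\lambda^{(i)}$. Let $x^{(i+1)}$ be $Y_{i,m-1}(\lambda^{(i+1)})$, scaled so that $c^Hx^{(i+1)}=1$. Compute $r^{(i+1)}=T(\lambda^{(i+1)})x^{(i+1)}$.

For a pencil this is a form of inexact inverse iteration. By Leibniz' rule for divided differences [1], the vectors $w^{(i)}=Y_{i,0}$ satisfy

$$
T(\sigma_i)w^{(i)}=Mw^{(i-1)}+B_i[\sigma_0,\dots,\sigma_i].
$$

For $m=1$, step 5 gives $\lambda^{(i+1)}=\sigma_i+c^Hw^{(i-1)}/c^Hw^{(i)}$, which is the update of Algorithm 3.1. For $m\ge2$ there are $m$ zeros, lying near a circle about $\sigma_i$. The offset $\rho_i$ in step 1 makes the correct one the nearest to $\lambda^{(i)}$.

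**Theorem 4.1 (Convergence for every Jordan structure).** *Let $c^HG_*b\ne0$ and $\gamma\in[0,1]$. There are $\vartheta_*,\kappa,C>0$, depending only on $T,\lambda_*,b,c,\gamma$, such that the following holds. If*

$$
\vartheta\le\vartheta_*,\qquad \rho\le\kappa\vartheta^2,\qquad |\lambda^{(0)}-\lambda_*|\le\kappa\rho,\qquad \tau^{(i)}\le\kappa\vartheta_i\quad(i\ge0), \tag{4.3}
$$

*then Algorithm 4.1 is well defined, step 4 returns the correct $m$, and for $i\ge1$*

$$
|\lambda^{(i+1)}-\lambda_*|+\operatorname{dist}(x^{(i+1)},\mathcal E)\le C\rho_{i+1}, \tag{4.4}
$$

$$
|\sigma_{i+1}-\lambda_*|\le6\,\vartheta\rho^{-\gamma}\,|\sigma_i-\lambda_*|^{1+\gamma}. \tag{4.5}
$$

*In particular:*

*a) for $\gamma=0$, a fixed tolerance gives linear convergence;*

*b) for $0<\gamma\le1$, a tolerance proportional to $\rho_i^\gamma$ gives Q-order $1+\gamma$ for the shifts and R-order at least $1+\gamma$ for the eigenpair error in (4.4);*

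*c) for $\gamma=1$, the rule $\tau^{(i)}\le C_2\|r^{(i)}\|$ meets the tolerance condition in (4.3) for $i\ge2$, provided $\rho/\vartheta$ is small enough in terms of $C_2$. It therefore gives quadratic convergence.*

*Proof.* Put $\alpha=c^HG_*b$ and $d_j=\lambda_*-\sigma_j$. Choose $u_0\in(0,1]$ such that $|(1+u)^m-1|\ge|u|/2$ for $|u|\le u_0$, and put $\nu=u_0/5$. We prove by induction that

$$
|\lambda^{(j)}-\lambda_*|\le\nu\rho_j. \tag{4.6}
$$

This holds for $j=0,1$ if $\kappa\le\nu$. Assume it for all $j\le i$, where $i\ge1$. Then

$$
\tfrac12\rho_j\le|d_j|\le\tfrac32\rho_j\qquad(j\le i). \tag{4.7}
$$

If $\vartheta_*\le1/12$, Lemma A.2 therefore applies to $\sigma_0,\dots,\sigma_i$ with $\omega=3\vartheta$.

*The right-hand sides.* Let $p_0=b^{(0)}$ and $p_j=b^{(j)}-B_{j-1}(\sigma_j)$ for $j\geq1$. Newton's form of the interpolant is

$$
B_i(z)=\sum_{j=0}^ip_j\prod_{l<j}\frac{z-\sigma_l}{\sigma_j-\sigma_l}. \tag{4.8}
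$$

We claim that

$$
\|p_j\|\le C\kappa\vartheta_j\quad(1\le j\le i),\qquad \|b^{(j)}-b\|\le C\kappa\quad(0\le j\le i). \tag{4.9}
$$

For $\gamma>0$, the first bound is the tolerance. The second follows from (4.8) at $z=\sigma_j$, Lemma A.2 a) and $\sum\vartheta_j\le C$. For $\gamma=0$, the tolerance gives $\|b^{(j)}-b\|\le\kappa\vartheta$. The first bound then follows by applying Lemma A.2 b) to the interpolant $B_{j-1}-b$ at $\sigma_j$.

Since $\rho_0\le\kappa\vartheta$, we deduce that

$$
H_j:=d_j^my^{(j)}=G(\sigma_j)b^{(j)}=G_*b+O(\kappa). \tag{4.10}
$$

By (4.7) and (4.10), $|c^Hy^{(1)}/c^Hy^{(0)}|$ is within a factor $2\cdot3^m$ of $\vartheta^{-m}$ when $\kappa$ is small. So step 4 returns $m$ if $\vartheta_*<(2\cdot3^m)^{-2}$.

*Divided differences.* Cauchy's integral formula gives a constant $\Lambda$ such that $\|G[z_0,\dots,z_k]\|\le C\Lambda^k$ for all $k$ and all nodes in a fixed small disc about $\lambda_*$. Define

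$$
E_0=\|p_0\|,\qquad E_j=\|p_j\|+\Lambda|d_{j-1}|E_{j-1},\qquad \Pi=d_0d_1\cdots d_i .
$$

By Leibniz' rule and (4.8),

$$
(GB_i)[\sigma_0,\dots,\sigma_i]=\sum_{j=0}^iG[\sigma_j,\dots,\sigma_i]\,\frac{p_j}{\prod_{l<j}(\sigma_j-\sigma_l)} .
$$

The same formula holds with $\lambda_*$ appended to the nodes of $GB_i$ and of $G$, because $B_i$ has degree at most $i$. Lemma A.2 a) with $z=\lambda_*$ gives $\prod_{l<j}|d_l/(\sigma_j-\sigma_l)|\le C$. Therefore

$$
|\Pi|\,\Big(\big\|(GB_i)[\sigma_0,\dots,\sigma_i]\big\|+\big\|(GB_i)[\sigma_0,\dots,\sigma_i,\lambda_*]\big\|\Big)\le C|d_i|E_i. \tag{4.11}
$$

From (4.9) and $\rho_0\le\kappa\vartheta$ we have $E_1\le C\kappa\vartheta_1$. For $j\ge2$ we have $\rho_{j-1}\vartheta_{j-1}=\rho_j\le\rho_0\vartheta_j$, and hence

$$
\frac{E_j}{\vartheta_j}\le C\kappa+\tfrac32\Lambda\rho_0\,\frac{E_{j-1}}{\vartheta_{j-1}} .
$$

For small $\kappa$ the coefficient $\frac32\Lambda\rho_0$ is at most $\frac12$. Thus

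$$
E_i\le C\kappa\vartheta_i. \tag{4.12}
$$

*The eigenvalue.* Let $L_j$ be the value at $\lambda_*$ of the $j$th Lagrange polynomial for $\sigma_0,\dots,\sigma_i$. Then $1/\prod_{l\ne j}(\sigma_j-\sigma_l)=L_jd_j/\Pi$. Substitute $t=\lambda_*+d_iu$ and put $\chi_j=d_i/d_j$, so that $|\chi_j|\le1$ and $\chi_i=1$. From (4.1),

$$
\varphi(u):=\frac{\Pi}{d_i}\,c^HY_{i,m}(t)=\sum_{j=0}^iL_j\,\frac{(1+\chi_ju)^m}{\chi_j}\,c^HH_j .
$$

Since $Y_{i,m}(\lambda_*)=(GB_i)[\sigma_0,\dots,\sigma_i]$, (4.11) gives $|\varphi(0)|\le CE_i$.

For $|u|\le1$ we have $|(1+\chi_ju)^m-1|\le2^m|\chi_ju|$. Lemma A.2 b) and (4.10) then give

$$
\varphi(u)=\varphi(0)+\alpha\big((1+u)^m-1\big)+O\big((\vartheta+\kappa)|u|\big). \tag{4.13}
$$

Take $\vartheta_*$ and $\kappa$ so small that the last term is at most $|\alpha||u|/4$ and $|\varphi(0)|<|\alpha|u_0/4$. By Rouché's theorem, $\varphi$ has exactly one zero $u_i$ in $|u|\le u_0$. By (4.13) and (4.12),

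$$
|u_i|\le4|\varphi(0)|/|\alpha|\le CE_i\le C\kappa\vartheta_i. \tag{4.14}
$$

For small $\kappa$ this is at most $\nu$. By (4.6) and (4.7), the point $\lambda^{(i)}$ has $|u|\le2\nu$. It is thus within $3\nu$ of $u_i$, and further than $u_0-2\nu=3\nu$ from every other zero. So step 5 selects $u_i$, and

$$
|\lambda^{(i+1)}-\lambda_*|=|d_iu_i|\le C\kappa\rho_{i+1}\le\nu\rho_{i+1}
$$

for small $\kappa$. This completes the induction. Inequality (4.5) follows from (4.2) and (4.7).

*The eigenvector.* Write

$$
\hat x:=\Pi\,Y_{i,m-1}(\lambda^{(i+1)})=\sum_jL_jH_j+\sum_jL_j\big((1+\chi_ju_i)^{m-1}-1\big)H_j .
$$

The first sum is the interpolant of $GB_i$ evaluated at $\lambda_*$. It equals

$$
G_*B_i(\lambda_*)-\Pi\,(GB_i)[\sigma_0,\dots,\sigma_i,\lambda_*],
$$

which by (4.11) is within $C|d_i|E_i$ of $\mathcal E$.

In the second sum, $\operatorname{dist}(H_j,\mathcal E)\le\|(G(\sigma_j)-G_*)b^{(j)}\|\le C|d_j|$, and the coefficient of $H_j$ has modulus at most $C|L_j\chi_ju_i|$. That sum is therefore within $C|d_iu_i|$ of $\mathcal E$.

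Also $\hat x=G_*b+O(\kappa)$, by (4.10), (4.14) and $\sum L_j=1$. Hence $|c^H\hat x|\ge|\alpha|/2$, the vector $x^{(i+1)}$ is defined and bounded, and (4.4) holds.

Parts a) and b) follow from (4.2), (4.4), (4.5) and (4.7). For c), (4.4) gives $\|r^{(i)}\|\le C\rho_i\le C\rho_0\vartheta_i$ for $i\ge2$, using only the solves before step $i$. So it suffices that $C_2C\rho_0\le\kappa$. □

The dependence on the tolerance is sharp for this algorithm. An inner residual $e$ at step $i$ contributes $L_ic^HG(\sigma_i)e$ to $\varphi(0)$. For a suitable $e$ of norm $\tau^{(i)}$, one of the residuals $\pm e$ therefore gives $|\varphi(0)|\ge\tau^{(i)}/C$. By (4.13), $|\varphi(0)|\le C|u_i|$, and so $|\lambda^{(i+1)}-\lambda_*|\ge\rho_i\tau^{(i)}/C$.

For $\gamma>0$, accuracy $\epsilon$ is reached after $O(\log\log(1/\epsilon))$ steps, so few vectors need to be stored.

## 5 Conclusions.

We have extended the local convergence theorem of [5] from simple to defective eigenvalues, for generic starting and normalisation vectors. The unchanged algorithm has the limiting rate $q_*$ given by $q_*^{m-1}+q_*=1$, and its critical inner residual is the $(m-1)$th power of the eigenvalue error.

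With an extrapolated right-hand side, an offset shift and a new update, one inexact solve per step gives the rates known for simple eigenvalues, under the same tolerance rules and without knowledge of the Jordan structure. The parameters must be small enough for the problem at hand.

The analysis counts outer steps in exact arithmetic. It does not bound the number of inner iterations, and it does not treat rounding errors, to which defective eigenvalues are sensitive [15].

## A Two Auxiliary Lemmas.

The first lemma is a standard perturbed form of Ostrowski's theorem on attracting fixed points [3].

**Lemma A.1.** *Let $\Psi$ be holomorphic on a bounded open set $\Omega$ that contains an orbit $\Psi^j(\bar a)$, $j\geq0$, and its limit $a^*$. Suppose $\Psi'(a^*)$ has spectral radius less than one. Then there are $\epsilon_1,C>0$ and $\beta_1\in(0,1)$ such that every finite or infinite sequence with*

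$$
\|a^{(1)}-\bar a\|\le\epsilon_1,\qquad a^{(j+1)}=\Psi(a^{(j)})+e_j,\qquad\|e_j\|\le\epsilon_1
$$

*stays in $\Omega$ and satisfies $\|a^{(i)}-a^*\|\le C\big(\beta_1^i+\sum_{j<i}\beta_1^{i-j}\|e_j\|\big)$.*

*Proof.* Choose an equivalent norm, a number $\beta_1<1$, and a closed ball $\mathcal B\subset\Omega$ of radius $R$ about $a^*$ on which $\|\Psi(a)-a^*\|\le\beta_1\|a-a^*\|$. The unperturbed orbit enters the interior of $\mathcal B$ after finitely many steps. By continuity, for small $\epsilon_1$ the perturbed sequence stays in $\Omega$ until that step and then lies in $\mathcal B$.

If $\|e_j\|\le(1-\beta_1)R$, it remains in $\mathcal B$, and there $\|a^{(j+1)}-a^*\|\le\beta_1\|a^{(j)}-a^*\|+\|e_j\|$. Iterate this inequality, and absorb the initial steps into $C$. □

**Lemma A.2.** *Let $\sigma_j=\lambda_*-d_j$ for $0\le j\le i$, where $0<|d_{j+1}|\le\omega|d_j|$ and $\omega\le1/4$. There is an absolute constant $C$ such that:*

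*a) if $|z-\lambda_*|\le|d_j|$, then $\Big|\prod_{l<j}\dfrac{z-\sigma_l}{\sigma_j-\sigma_l}-1\Big|\le C\omega$;*

*b) if $|z-\lambda_*|\le|d_i|$, the Lagrange polynomials for $\sigma_0,\dots,\sigma_i$ satisfy $|L_i(z)-1|+\sum_{j<i}|L_j(z)|\le C\omega$.*

*Proof.* For $l<j$ we have $|\sigma_j-\sigma_l|\ge\frac34|d_l|$ and $|z-\sigma_j|\le2|d_j|$. So the $l$th factor in a) is within $\frac83\omega^{j-l}$ of $1$. This proves a), and also the bound on $L_i$.

For $j<l\le i$, the factor $(z-\sigma_l)/(\sigma_j-\sigma_l)$ has modulus at most $\frac83\omega^{l-j}\le\frac23$. Combined with a), this gives $|L_j(z)|\le C\omega(2/3)^{i-j-1}$ for $j<i$. Summing over $j$ proves b). □

## References

1. C. de Boor, *Divided differences*, Surv. Approx. Theory, 1 (2005), pp. 46–69.
2. O. P. Bruno, M. A. Santana, and L. N. Trefethen, *Evaluation of resonances: adaptivity and AAA rational approximation of randomly scalarized boundary integral resolvents*, preprint, 2024.
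3. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
4. D. W. Decker, H. B. Keller, and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal., 20 (1983), pp. 296–314.
5. M. A. Freitag and A. Spence, *Convergence rates for inexact inverse iteration with application to preconditioned iterative solves*, preprint, University of Bath, February 2005; revised version in BIT, 47 (2007), pp. 27–44. Numbering refers to the preprint.
6. M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electron. Trans. Numer. Anal., 28 (2007), pp. 40–64.
7. F. R. Gantmacher, *The Theory of Matrices*, Vol. 2, Chelsea, New York, 1959.
8. A. Griewank and M. R. Osborne, *Analysis of Newton's method at irregular singularities*, SIAM J. Numer. Anal., 20 (1983), pp. 747–773.
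9. E. Jarlebring, *Convergence factors of Newton methods for nonlinear eigenvalue problems*, Linear Algebra Appl., 436 (2012), pp. 3943–3953.
10. F. M. Larkin, *Root-finding by divided differences*, Numer. Math., 37 (1981), pp. 93–104.
11. N. Shao and Y. Nakatsukasa, *Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent*, arXiv:2607.10377, 2026.
12. V. Simoncini and L. Eldén, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.
13. D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms*, Numer. Math., 129 (2015), pp. 353–381.
14. D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. II. Accelerated algorithms*, Numer. Math., 129 (2015), pp. 383–403.
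15. Z. Zeng, *Sensitivity and computation of a defective eigenvalue*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 798–817; arXiv:2103.03185.
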